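# HOW FAR CAN CD-REGULARITY BE VIOLATED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Izmailov's theorem gives Lipschitzian stability of a solution of a finite-dimensional generalized equation when every matrix of the generalized Jacobian yields a strongly regular linearization. We assume this only for the limiting Jacobians, and bound from below the part of their convex hull that must be irregular or wrongly oriented if the solution is unstable. It contains a relative ball whose radius depends only on the dimension and the conditioning. Consequently, irregular sets of codimension greater than one can be allowed in the theorems of Izmailov and Clarke, while those of codimension one cannot. For equations that are planar or piecewise smooth the bound is explicit. If the limiting Jacobians have determinants at least 1, then determinants down to −1/56 can be allowed in the convex hull, and examples show that the limit cannot be moved below −1/8.

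Key words: generalized equation, generalized Jacobian, strong regularity, CD-regularity, inverse function theorem, exceptional set.

AMS subject classifications. 49J52, 49J53, 90C31, 26B10, 30C65.

## 1 Introduction and the main result

We study a solution $\bar x$ of the generalized equation (GE)

$$\Phi(x)+N(x)\ni 0, \tag{1.1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz-continuous near $\bar x$ and $N$ is an arbitrary multifunction from $\mathbb R^n$ to $\mathbb R^n$. Usual equations are the case $N(\cdot)\equiv\{0\}$. For brevity, call $\bar x$ *stable* if $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$. This means that, for all $y$ near $0$, the inclusion $\Phi(x)+N(x)\ni y$ has exactly one solution in a fixed neighborhood of $\bar x$, and this solution is Lipschitz-continuous in $y$.

The B-differential $\partial_B\Phi(\bar x)$ consists of the *limiting Jacobians*, that is, the limits of $\Phi'(x^k)$ along sequences of differentiability points $x^k\to\bar x$ (possibly with $x^k=\bar x$). Its convex hull is the generalized Jacobian $\partial\Phi(\bar x)$. We use the Euclidean norm and the associated operator norm, and $B_r$ is the closed ball of radius $r$ about $0$.

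**Definition 1.1** ([14], [9]) A matrix $J$ is *regular* if the linearized GE

$$\Phi(\bar x)+J(x-\bar x)+N(x)\ni\eta$$

has, for $\eta$ near $0$, a unique solution $\varphi_J(\eta)$ near $\bar x$, and $\varphi_J$ is Lipschitz-continuous. We write $\ell(J)$ for the infimum of the Lipschitz constants of $\varphi_J$ on neighborhoods of $0$. The solution $\bar x$ is *CD-regular* if all $J\in\partial\Phi(\bar x)$ are regular.

The following result of Izmailov joins the theorems of Robinson [14] and Clarke [4].

**Theorem 1.1** ([9]) *Every CD-regular solution of* (1.1) *is stable.*

As observed in [9], for Karush–Kuhn–Tucker systems the relevant second-order condition need only be checked on the B-differential. In general, regularity of the limiting Jacobians is not enough. We ask how much of the remaining convex hull may fail the test.

Orientation must enter the answer: for $\Phi(x)=|x|$ and $N(\cdot)\equiv\{0\}$, all elements of $\partial\Phi(0)$ but one are regular. For regular $J$ and $J'$, the mapping

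$$T_{J'J}(\eta)=\eta+(J'-J)(\varphi_J(\eta)-\bar x)$$

is a bi-Lipschitz homeomorphism between neighborhoods of $0$ (see Remark 2.1).

**Definition 1.2** Regular matrices $J$ and $J'$ belong to the same *orientation class* if $T_{J'J}$ preserves orientation near $0$.

There are at most two classes, and they are open in $\mathbb R^{n\times n}$. For usual equations they are $\{\det>0\}$ and $\{\det<0\}$. By connectedness, CD-regularity says that $\partial\Phi(\bar x)$ lies in one class. We show that an unstable solution with regular limiting Jacobians cannot come close to this.

**Theorem 1.2 (main result)** *For every $n$ and every $\kappa\ge1$ there exists $\varepsilon=\varepsilon(n,\kappa)\in(0,1)$ with the following property. Let $\bar x$ solve* (1.1), *let every $J\in\partial_B\Phi(\bar x)$ be regular, and let $\ell>0$ satisfy*

$$\ell(J)\le\ell\quad\forall\,J\in\partial_B\Phi(\bar x),\qquad \ell\,\operatorname{diam}\partial\Phi(\bar x)\le\kappa .$$

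*If $\bar x$ is not stable, then for each orientation class $\mathcal C$,*

$$\max_{J\in\partial\Phi(\bar x)}\operatorname{dist}(J,\mathcal C)\ge\varepsilon/\ell . \tag{1.2}$$

Let $d=\dim\partial\Phi(\bar x)$. By (1.2), each class misses a homothetic copy of $\partial\Phi(\bar x)$ which lies in this set and carries the fraction $(\varepsilon/\kappa)^d$ of its $d$-dimensional volume. Smaller violations of CD-regularity are therefore harmless. The next statement involves no constants.

**Corollary 1.1** *Let every $J\in\partial_B\Phi(\bar x)$ be regular. Then each of the following conditions implies that the solution $\bar x$ is stable:*

(a) *$\partial\Phi(\bar x)$ lies in the closure of one orientation class;*

(b) *$d\ge1$, and the irregular matrices in $\partial\Phi(\bar x)$ form a set of zero $(d-1)$-dimensional Hausdorff measure;*

(c) *$N(\cdot)\equiv\{0\}$, and $\det J\ge0$ for all $J\in\partial\Phi(\bar x)$.*

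In (b), zero measure cannot be replaced by finite measure, even if all limiting Jacobians belong to one class (Example 4.1). Nor can a single limiting Jacobian be exempted (Example 4.2).

The number $\varepsilon$ comes from a compactness argument, and we have no explicit lower estimate for it. For two classes of equations we can locate the limit of improvement within a factor of 7, independently of dimension and conditioning. A mapping is *piecewise smooth* if it is a continuous selection of finitely many $C^1$ mappings.

**Theorem 1.3** *Let $N(\cdot)\equiv\{0\}$, and assume that $\mu=\min\{\det J\mid J\in\partial_B\Phi(\bar x)\}$ is positive.*

(a) *Let $n=2$, or let $\Phi$ be piecewise smooth near $\bar x$. If the solution $\bar x$ is not stable, then $\det J<-\mu/56$ for some $J\in\partial\Phi(\bar x)$.*

(b) *For every $n\ge2$ and $c>1/8$ there is a piecewise linear $\Phi$ with an unstable solution $\bar x$ such that $\mu>0$ and $\det J>-c\mu$ for all $J\in\partial\Phi(\bar x)$.*

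We do not know whether $1/8$ is the exact constant, or whether (a) holds for all Lipschitz-continuous mappings when $n\ge3$.

Theorem 1.1 was extended to Banach spaces in [2] and to metric regularity in [3], in both cases with a hypothesis on every element of a convex set of operators. Exact criteria for invertibility, such as those of Kummer [11] and of Pang and Ralph [12], use information beyond the set of limiting Jacobians.

The closest results known to us concern usual equations. Fukui, Kurdyka and Paunescu [7, Theorem 3.4] prove injectivity of tame locally Lipschitz mappings that are constant on no segment. They admit singular matrices in the closed convex hull of the Jacobians, provided that those annihilating any given vector form an extremal subset. Iwaniec, Kovalev and Onninen [8] treat planar quasiregular mappings with nonnegative trace of the Jacobian. Kovalev and Onninen [10] exclude negative eigenvalues, uniformly, in any dimension. We use their theorem in Section 3, and in Section 2 we borrow their device of adding a linear mapping and passing to a discrete open limit. Theorem 1.2 needs neither tameness nor a spectral condition, permits irregular matrices in the relative interior of $\partial\Phi(\bar x)$, and applies to every $N$. Its main new ingredient is a minimum principle for the determinant (Lemma 2.2).

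Section 2 contains the proofs of Theorem 1.2 and Corollary 1.1. Theorem 1.3 (a) is proved in Section 3. The examples, including those for Theorem 1.3 (b), are given in Section 4.

## 2 Proof of the main result

We begin with two preparatory remarks.

**Remark 2.1** After a translation, and after moving $\Phi(\bar x)$ into $N$, we may take $\bar x=0$ and $\Phi(0)=0$. Let $J$ be regular, let $g$ be Lipschitz-continuous near $0$ with $g(0)=0$, and put

$$T(\eta)=\eta+g(\varphi_J(\eta))-J\varphi_J(\eta).$$

For small $x$ and $y$, the inclusion $g(x)+N(x)\ni y$ is equivalent to $x=\varphi_J(y-g(x)+Jx)$. Hence $\eta\mapsto(\varphi_J(\eta),T(\eta))$ parametrizes the graph of $g+N$ near $(0,0)$, with inverse $(x,y)\mapsto y-g(x)+Jx$. It follows that $g+N$ is strongly metrically regular at $0$ for $0$ if and only if $T$ has a Lipschitz-continuous local inverse, and then the solution mapping is $\varphi_J\circ T^{-1}$. By invariance of domain, it suffices that $\|T(\eta)-T(\eta')\|\ge c\|\eta-\eta'\|$ near $0$ for some $c>0$.

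For $g(x)=J'x$ we have $T=T_{J'J}$. Thus, for regular matrices,

$$\varphi_{J'}\circ T_{J'J}=\varphi_J,\qquad T_{J''J'}\circ T_{J'J}=T_{J''J}$$

near $0$. So Definition 1.2 describes an equivalence relation with at most two classes.

If $J$ is regular and $\ell(J)\|J'-J\|<1$, then $T_{J'J}$ is locally the identity plus a contraction. Therefore $J'$ is regular, belongs to the class of $J$, and satisfies $\ell(J')\le\ell(J)/(1-\ell(J)\|J'-J\|)$. In particular, the classes are open, and $\ell(\cdot)$ is bounded on compact sets of regular matrices.

**Remark 2.2** For a Lipschitz-continuous $f:\mathbb R^n\to\mathbb R^n$, let $E(f)$ be the smallest closed set containing $f'(x)$ for almost all $x$. We need three known facts.

(a) For all $x,x'$ there is $J\in\operatorname{conv}E(f)$ with $f(x)-f(x')=J(x-x')$. This follows by mollification and compactness of $\operatorname{conv}E(f)$.

(b) If mappings $f_k$ with a common Lipschitz constant converge locally uniformly to $f$, then $f_k'\to f'$ and $\det f_k'\to\det f'$ weakly$^*$ in $L^\infty$ on bounded sets [13].

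(c) Suppose that $\det f'\ge c>0$ almost everywhere, and that $f$ is the locally uniform limit of continuous mappings $f_k$ that are injective on $B_k$. Then $f$ is injective. Indeed, by Reshetnyak's theorem [13], $f$ has discrete fibers and positive local degree at every point. If $f(x)=f(x')$ with $x\ne x'$, then for large $k$ the mapping $f_k$ would take this value in each of two disjoint balls about $x$ and $x'$.

The determinant is affine along rank-one directions, so it satisfies a minimum principle along any space spanned by rank-one matrices. We need such a principle for spaces about which only the following is known.

**Definition 2.1** For a linear space $V$ of $m\times n$ matrices, let $\mathcal G(V)$ be the space of smooth mappings $g:\mathbb R^n\to\mathbb R^m$ that are bounded, have bounded derivatives of every order, and satisfy $g'(x)\in V$ for all $x$. We call $V$ *admissible* if $V=\{g'(0)\mid g\in\mathcal G(V)\}$.

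If $\mathcal G$ is a translation-invariant linear subspace of $\mathcal G(V)$, then $\{g'(0)\mid g\in\mathcal G\}$ is admissible. If $V$ is admissible, then so is $PVQ$ for any matrices $P,Q$ of compatible sizes, as the mappings $Pg(Q\,\cdot)$ show. In particular, taking a fixed block of the matrices preserves admissibility.

**Lemma 2.1**

(a) *If $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz-continuous, then $V=\operatorname{span}(E(f)-E(f))$ is admissible.*

(b) *Every nonzero admissible space contains a matrix of rank one.*

(c) *If $V$ is admissible and $u^\top Vv=\{0\}$ for some vectors $u,v$, then $V=V_1+V_2$, where $V_1$ and $V_2$ are admissible, $V_1v=\{0\}$ and $u^\top V_2=\{0\}$.*

*Proof.* (a) Let $f_\delta$ be a standard mollification of $f$. For any $h,h'$, the mapping $g=f_\delta(\cdot+h)-f_\delta(\cdot+h')$ belongs to $\mathcal G(V)$. If $h,h'$ are Lebesgue points of $f'$, then $g'(0)\to f'(h)-f'(h')$ as $\delta\to0$. These limits span $V$, and $\{g'(0)\mid g\in\mathcal G(V)\}$ is a closed linear subspace of $V$.

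(b) This is the usual Liouville theorem for elliptic systems. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and define $A(\xi)w=\Pi(w\xi^\top)$. If $V$ has no rank-one element, then $A(\xi)^\top A(\xi)$ is invertible for all real $\xi\neq0$. The Fourier transform of any $g\in\mathcal G(V)$ satisfies $A(\xi)\hat g=0$, and is therefore supported at the origin. So $g$ is a bounded polynomial, hence constant, and $V=\{0\}$.

(c) Let $\mathcal G_1$ and $\mathcal G_2$ consist of those $g\in\mathcal G(V)$ for which $g'(\cdot)v\equiv0$ and $u^\top g(\cdot)\equiv0$, respectively. Both are translation-invariant, so the spaces $V_i=\{g'(0)\mid g\in\mathcal G_i\}$ are admissible. Take $g\in\mathcal G(V)$. By the Arzelà–Ascoli theorem, the averages

$$\frac1k\int_0^k g(\cdot+tv)\,dt$$

have a subsequence converging, locally uniformly with all derivatives, to some $g_1\in\mathcal G(V)$. Their derivatives in the direction $v$ equal $(g(\cdot+kv)-g(\cdot))/k$ and tend to zero, because $g$ is bounded. Hence $g_1\in\mathcal G_1$. Since $u^\top g$ is constant on lines parallel to $v$, we have $u^\top g_1=u^\top g$. Thus $g-g_1\in\mathcal G_2$, and $g'(0)\in V_1+V_2$. ∎

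**Lemma 2.2** *Let $V\subset\mathbb R^{n\times n}$ be admissible, and let $S$ be a singular matrix. If $\det(S+H)\ge0$ for all small $H\in V$, then $\det(S+H)=0$ for all $H\in V$.*

*Proof.* We use induction on $n$. For $n=1$ we have $S=0$, and the hypothesis forces $V=\{0\}$. Let $n\ge2$. We may replace $(S,V)$ by $(PSQ,PVQ)$ whenever $\det P\det Q=1$.

*Case 1: $Vv=\{0\}$ for some $v\ne0$, or $u^\top V=\{0\}$ for some $u\neq0$.* Consider the first possibility. If $Sv=0$, all matrices $S+H$ are singular. Otherwise we can arrange that the first column of $S+H$ is the first coordinate vector for every $H\in V$. Then $\det(S+H)$ equals the determinant of the lower right block of order $n-1$, and the induction hypothesis applies to this block. For the second possibility, use the first row in the same way.

*Case 2: $u^\top Vv=\{0\}$ for some nonzero $u,v$.* Write $V=V_1+V_2$ as in Lemma 2.1 (c). By Case 1, $S+H_1$ is singular for all $H_1\in V_1$. For small $H_1$, the pair $(S+H_1,V_2)$ satisfies the hypothesis of the lemma. Case 1 then gives $\det(S+H_1+H_2)=0$ for all $H_2\in V_2$. So the polynomial $\det(S+\cdot)$ vanishes near $0$ in $V$, and hence on $V$.

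*Case 3: no such $u,v$ exist.* We show that this is impossible. If $S=0$, replace it by a small rank-one element of $V$, which exists by Lemma 2.1 (b) and is singular because $n\geq 2$. We may thus assume that $S=\operatorname{diag}(I_{n-r},0)$ with $1\le r<n$. Let $H_{22}$ be the lower right block of order $r$ of $H\in V$, and let $W$ be the admissible space of these blocks. Since

$$\det(S+tH)=t^r\det H_{22}+O(t^{r+1}),$$

the determinant is nonnegative on $W$. By the induction hypothesis, applied at the zero matrix, all elements of $W$ are singular.

We finish with a classical argument on spaces of bounded rank (cf. [6]). Choose $M\in W$ of maximal rank $p<r$, and bases in which $M=\operatorname{diag}(I_p,0)$. For $G\in W$, the leading minor of order $p+1$ of $M+tG$ equals $tG_{p+1,p+1}+O(t^2)$ and must vanish. So $G_{p+1,p+1}=0$ for all $G\in W$. This gives nonzero $u,v$ with $u^\top Vv=\{0\}$, a contradiction. ∎

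We now prove Theorem 1.2.

*Step 1: normalization.* Take $\bar x=0$ and $\Phi(0)=0$. Subtract one limiting Jacobian from $\Phi$, add it to $N$, and multiply both by $\ell$. This reduces the theorem to the case $\ell=1$ and $0\in\partial_B\Phi(0)$, in which $\|J\|\le\kappa$ on $\partial\Phi(0)$.

Suppose that the theorem fails for some $n$ and $\kappa$. Then for each $k\ge2$ there is a normalized problem $(\Phi_k,N_k)$ whose solution $0$ is unstable, with a class $\mathcal C_k$ such that

$$\operatorname{dist}(J,\mathcal C_k)<1/k\quad\forall\,J\in\operatorname{conv}K_k,\qquad\text{where } K_k=\partial_B\Phi_k(0).$$

Remark 2.1 gives $K_k\subset\mathcal C_k$, and in particular $0\in\mathcal C_k$. Let $\varphi_k$ be the solution mapping of the $k$th problem linearized with the zero matrix. For $J\in\mathcal C_k$, the mapping $\mathrm{id}+J\varphi_k$ is bi-Lipschitz near $0$, with positive Jacobian determinant almost everywhere. If $J\in K_k$, its inverse $\mathrm{id}-J\varphi_J$ has Lipschitz constant at most $1+2\kappa$ near $0$. In that case the determinant is at least

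$$c=(1+2\kappa)^{-n}.$$

Choose finite sets $K_k^0\subset K_k$ and $\mathcal C_k^0\subset\mathcal C_k$ whose $1/k$-neighborhoods cover $K_k$ and $\operatorname{conv}K_k$, respectively. Then choose $\rho_k>0$ such that:

- on $B_{\rho_k}$, the mapping $\varphi_k$ has Lipschitz constant at most 2, and the properties just listed hold for all $J\in K_k^0\cup\mathcal C_k^0$;
- on $B_{2\rho_k}$, the mapping $\Phi_k$ is Lipschitz-continuous, and $\operatorname{dist}(\Phi_k',K_k)\le1/k$ almost everywhere.

*Step 2: rescaling.* Put $T_k=\mathrm{id}+\Phi_k\circ\varphi_k$. By instability and Remark 2.1, there are distinct $\eta_k,\eta_k'\in B_{\rho_k/(3k)}$ with

$$\|T_k(\eta_k')-T_k(\eta_k)\|\le r_k/k,\qquad r_k=\|\eta_k'-\eta_k\|.$$

Let $x_k=\varphi_k(\eta_k)$. For $\zeta\in B_k$ and $x\in B_{2k}$ define

$$\psi_k(\zeta)=\frac{\varphi_k(\eta_k+r_k\zeta)-x_k}{r_k},\qquad f_k(x)=\frac{\Phi_k(x_k+r_kx)-\Phi_k(x_k)}{r_k}.$$

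The arguments of $\varphi_k$ and $\Phi_k$ stay in $B_{\rho_k}$ and $B_{2\rho_k}$. So $\psi_k$ and $f_k$ have Lipschitz constants at most $2$ and $\kappa+1$, and both vanish at $0$.

Along a subsequence, $\psi_k\to\psi$ and $f_k\to f$ locally uniformly on $\mathbb R^n$, the unit vectors $(\eta_k'-\eta_k)/r_k$ converge to some $e$, and $K_k$ converges to a compact set $K$ in the Hausdorff metric. The mapping $F=\mathrm{id}+f\circ\psi$ satisfies

$$F(e)=F(0),\qquad e\neq0. \tag{2.1}$$

We will contradict (2.1) by proving that $F$ is injective.

*Step 3: determinants in the limit.* Put $\mathcal A=\operatorname{conv}E(f)$. By weak convergence, $\mathcal A\subset\operatorname{conv}K$. Each $J\in\mathcal A$ is therefore a limit of matrices $J_k\in\mathcal C_k^0$, and

$$\mathrm{id}+J\psi=\lim_{k\to\infty}(\mathrm{id}+J_k\psi_k),\quad\text{with }\mathrm{id}+J_k\psi_k\text{ injective on }B_k. \tag{2.2}$$

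Remark 2.2 (b) yields

$$\det(I+JZ)\ge0\quad\forall\,J\in\mathcal A,\ \forall\,Z\in E(\psi). \tag{2.3}$$

Using $K_k^0$ in the same way, we obtain $\det(I+MZ)\ge c$ for $M\in K$ and $Z\in E(\psi)$. Recall that $\det(I+MZ)=\det(I+ZM)$. For fixed $Z\in E(\psi)$, the Jacobian determinant of $\mathrm{id}+Zf_k$ is thus at least $c-o(1)$ almost everywhere, uniformly. Another application of Remark 2.2 (b) gives

$$\det(I+MZ)\ge c\quad\forall\,M\in E(f),\ \forall\,Z\in E(\psi). \tag{2.4}$$

The chain rule cannot be applied to $F$ directly, since $\psi$ may take its values in a null set. Consider instead $F_h=\mathrm{id}+f(\psi(\cdot)+h)$. By Fubini's theorem, for almost every $h$ the derivatives $\psi'(\zeta)\in E(\psi)$ and $f'(\psi(\zeta)+h)\in E(f)$ exist for almost every $\zeta$. For such $h$, (2.4) gives $\det F_h'\ge c$ almost everywhere. Letting $h\to0$ and using Remark 2.2 (b), we get

$$\det F'\ge c\quad\text{almost everywhere}. \tag{2.5}$$

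*Step 4: injectivity.* Let $J$ lie in the relative interior $\operatorname{ri}\mathcal A$, and let $Z\in E(\psi)$. By Lemma 2.1 (a), the space $V$ parallel to $\mathcal A$ is admissible, and hence so is $ZV$. If $S=I+ZJ$ were singular, then (2.3) and Lemma 2.2, applied to $ZV$, would give $\det(I+ZM)=0$ for all $M\in\mathcal A$. This contradicts (2.4). By compactness,

$$\min_{Z\in E(\psi)}\det(I+JZ)>0 .$$

Together with (2.2) and Remark 2.2 (c), this shows that $\mathrm{id}+J\psi$ is injective for every $J\in\operatorname{ri}\mathcal A$.

Fix $J_0\in\operatorname{ri}\mathcal A$, and for $t\in(0,1)$ put

$$F^t=\mathrm{id}+(1-t)f\circ\psi+tJ_0\psi .$$

Given $\zeta\ne\zeta'$, Remark 2.2 (a) provides $J\in(1-t)\mathcal A+tJ_0\subset\operatorname{ri}\mathcal A$ such that

$$F^t(\zeta)-F^t(\zeta')=\zeta-\zeta'+J(\psi(\zeta)-\psi(\zeta')),$$

and the right-hand side is nonzero. So each $F^t$ is injective. Since $F^t\to F$ locally uniformly as $t\to0$, (2.5) and Remark 2.2 (c) show that $F$ is injective. This contradicts (2.1) and proves Theorem 1.2. ∎

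*Proof of Corollary 1.1.* By Remark 2.1, the hypotheses of Theorem 1.2 on $\ell$ and $\kappa$ hold for some finite values. Under (a), the left-hand side of (1.2) is zero for one class, so $\bar x$ is stable. Condition (c) is a special case of (a). Finally, removing a closed set of zero $(d-1)$-dimensional Hausdorff measure from an open convex set in $\mathbb R^d$ leaves a connected dense subset. Under (b), the regular matrices in $\operatorname{ri}\partial\Phi(\bar x)$ therefore lie in one class and are dense in $\partial\Phi(\bar x)$, which gives (a). ∎

## 3 An explicit bound for equations

In this section we prove Theorem 1.3 (a), starting with $n=2$.

Identify $\mathbb R^2$ with $\mathbb C$, and write each real $2\times2$ matrix as $Mz=az+b\bar z$, with $a=a(M)$ and $b=b(M)$. Then

$$\det M=|a|^2-|b|^2,\qquad\operatorname{tr}M=2\operatorname{Re}a,\qquad\|M\|=|a|+|b|.$$

A Lipschitz-continuous planar mapping $g$ is *$D$-quasiregular* if $\|g'\|^2\le D\det g'$ almost everywhere. For nonconstant mappings of this kind on a disc we use the following results.

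- One has $g=h\circ q$, where $h$ is holomorphic and $q$ is a homeomorphism that is locally Hölder-continuous with exponent $1/D$ [1].
- If $g$ is injective, its inverse belongs to $W^{1,2}_{\rm loc}$ and has derivative $(g')^{-1}\circ g^{-1}$ almost everywhere [1].
- If for some $\delta>-1$ one has $\langle g'(x)\xi,\xi\rangle\ge\delta\|g'(x)\xi\|\|\xi\|$ for almost all $x$ and all $\xi$, then $g$ is a local homeomorphism [10, Theorem 1].

Since $\mu>0$, the mapping $\Phi$ is quasiregular near $\bar x$, and $(\Phi')^{-1}$ is bounded there. By the second fact, instability implies that $\Phi$ is not locally injective at $\bar x$. Put

$$\hat K=\{M/\sqrt{\det M}\mid M\in\partial_B\Phi(\bar x)\}.$$

*Step 1: two consequences of instability.* We claim that every set $K=P\hat KQ$ with $\det P=\det Q=1$ satisfies

$$\max_{M\in K}|b(M)|\ge1/\sqrt8, \tag{3.1}$$

$$\{z\in\mathbb C\mid|z|\le1\}\subset a(\operatorname{conv}K). \tag{3.2}$$

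After linear changes of variables, we may take $P=Q=I$.

If (3.1) fails, then $|b|<1/\sqrt8$ and $|a|<3/\sqrt8$ on $K$. So $\Phi$ is $D$-quasiregular near $\bar x$ for some $D<2$. Write $\Phi=h\circ q$ as above. Since $\Phi$ is not locally injective, $h'(q(\bar x))=0$, and hence

$$\|\Phi(x)-\Phi(\bar x)\|=O(\|x-\bar x\|^{2/D})=o(\|x-\bar x\|).$$

Thus $\Phi'(\bar x)=0$, contrary to $\mu>0$.

If (3.2) fails, separation gives a unit complex number $\nu$ with $\operatorname{Re}(\bar\nu a)<1$ on $K$. The matrices $-\bar\nu M$, $M\in K$, have determinant $1$ and trace greater than $-2$, so they have no negative eigenvalues. By compactness, $-\bar\nu\Phi$ satisfies the hypothesis of [10, Theorem 1] near $\bar x$. It is therefore locally injective, again a contradiction.

*Step 2: optimal coordinates.* Let $\beta$ be the infimum of the left-hand side of (3.1) over all $P,Q$ as above, and put $\alpha=\sqrt{1+\beta^2}$. A minimizing sequence of sets $P_k\hat KQ_k$ is bounded, because $|a|^2=1+|b|^2$ on these sets. Let $K_*$ be the Hausdorff limit of a subsequence. By continuity:

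- $K_*$ satisfies (3.2), and $\max_{K_*}|b|=\beta\ge1/\sqrt8$;
- $\max_{PK_*Q}|b|\ge\beta$ whenever $\det P=\det Q=1$;
- the determinant has the same minimum on $\operatorname{conv}K_*$ as on $\operatorname{conv}\hat K$.

For $p,p'\in\mathbb C$, the matrices $Xz=p\bar z$ and $Yz=p'\bar z$ have trace zero, and

$$\frac{d}{dt}\,|b(e^{tX}Me^{tY})|^2\Big|_{t=0}=2\operatorname{Re}(\bar p\,ab+p'a\bar b).$$

This derivative cannot be negative for all $M$ in the compact set $\{M\in K_*\mid|b(M)|=\beta\}$, since the maximum of $|b|$ would then drop below $\beta$ for small $t>0$. By separation in $\mathbb C^2$, there are finitely many $M_j$ in this set and weights $\lambda_j>0$ with sum $1$ such that

$$\sum_j\lambda_ja_jb_j=\sum_j\lambda_ja_j\bar b_j=0. \tag{3.3}$$

Here $a_j=a(M_j)$ and $b_j=b(M_j)$, so $|a_j|=\alpha$ and $|b_j|=\beta$.

*Step 3: a matrix with negative determinant.* For a unit complex number $\omega$, put

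$$c_j=\operatorname{Re}(\bar\omega b_j)/\beta,\qquad\sigma=\sum_j\lambda_j|c_j| .$$

The mean values of $c_j^2$ and $|c_j|$ over $\omega$ are $1/2$ and $2/\pi$, and $\sigma>0$ for all but finitely many $\omega$. So we can fix $\omega$ with

$$\sum_j\lambda_jc_j^2\ge\frac\pi4\,\sigma>0. \tag{3.4}$$

Define

$$M_\pm=\sum_j\lambda_j\max\{\pm c_j,0\}M_j,\qquad\sigma_\pm=\sum_j\lambda_j\max\{\pm c_j,0\}.$$

By (3.3), $\sum_j\lambda_jc_ja_j=0$. Hence $a(M_+)$ and $a(M_-)$ have a common value $a_0$, and $2|a_0|\le\alpha\sigma_++\alpha\sigma_-=\alpha\sigma$. By (3.2), there is $M_0\in\operatorname{conv}K_*$ with $|a_0|\,a(M_0)=-a_0$. The matrices

$$J_\pm=M_\pm+|a_0|M_0\in(\sigma_\pm+|a_0|)\operatorname{conv}K_*$$

then satisfy $a(J_\pm)=0$. Let $\gamma=\max\{|b(J)|\mid J\in\operatorname{conv}K_*,\ a(J)=0\}$. From (3.4),

$$\frac\pi4\beta\sigma\le\operatorname{Re}\bigl(\bar\omega\,b(J_+-J_-)\bigr)\le\gamma(\sigma+2|a_0|)\le\gamma\sigma(1+\alpha).$$

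Since $\beta/(1+\sqrt{1+\beta^2})$ increases with $\beta$, we obtain

$$\gamma\ge\frac{\pi}{4(3+\sqrt8)},\qquad\text{and so}\qquad\gamma^2>\frac1{56}.$$

Thus $\operatorname{conv}K_*$ contains a matrix with determinant $-\gamma^2$, and $\operatorname{conv}\hat K$ contains a matrix $\hat J$ with $\det\hat J<-1/56$. By the definition of $\hat K$, we have $\hat J=\tau J$ with $J\in\partial\Phi(\bar x)$ and $0<\tau\le\mu^{-1/2}$. Hence $\det J<-\mu/56$, which settles the case $n=2$.

*Step 4: piecewise smooth mappings.* For $n=1$, the condition $\mu>0$ implies CD-regularity, so there is nothing to prove. Let $n\ge3$. The directional derivative $L=\Phi'(\bar x;\cdot)$ is a continuous selection of finitely many linear mappings from $\partial_B\Phi(\bar x)$. By [12] (see also [5, Section 4.6]), a piecewise smooth mapping has a Lipschitz-continuous local inverse if its limiting Jacobians have determinants of the same nonzero sign and its directional derivative is invertible. So $L$ is not invertible. By homogeneity and invariance of domain, it is not injective.

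The pieces of $L$ are nonsingular, so $L$ is a proper mapping of $\mathbb R^n\setminus\{0\}$ into itself. If it were locally injective there, it would be a covering of a simply connected space, and $L$ would be injective. Hence $L$ fails to be locally injective at some $x\ne0$.

The piecewise linear mapping $L'(x;\cdot)$ coincides near $0$ with $L(x+\cdot)-L(x)$, so it is not injective. Its pieces $M_i$ are pieces of $L$ satisfying $M_ix=L(x)\neq0$. Multiplying on both sides by fixed matrices of determinant $1$, we can make $x$ and $L(x)$ equal to the last coordinate vector. Then

$$M_i=\begin{pmatrix}G_i&0\\R_i&1\end{pmatrix},\qquad L'(x;(w,t))=(G(w),\,t+R(w)).$$

Here $G$ is a noninjective continuous selection of the linear mappings $G_i$ on $\mathbb R^{n-1}$. Every convex combination of the $G_i$ has the same determinant as the corresponding combination of the $M_i$.

Repeating this reduction, we reach a noninjective piecewise linear mapping of the plane. Its pieces have determinants at least $\mu$, and every determinant attained on their convex hull is attained on $\partial\Phi(\bar x)$. By homogeneity it is not locally injective at $0$, and the planar case completes the proof. ∎

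## 4 Examples

We keep the complex notation of Section 3. In all the examples $\bar x=0$, and in the first two $N(\cdot)\equiv\{0\}$.

**Example 4.1** Consider the classical winding mapping $\Phi(z)=z^2/|z|$, $\Phi(0)=0$. It is even, so the solution $0$ is unstable. Its limiting Jacobians are given by

$$a=\tfrac32e^{i\theta},\qquad b=-\tfrac12e^{3i\theta},\qquad\theta\in\mathbb R.$$

They have determinant $2$ and singular values $1$ and $2$. The set $\partial\Phi(0)$ has dimension $d=4$. Its singular elements lie on the cone $|a|=|b|$, and so have finite three-dimensional measure. This shows that Corollary 1.1 (b) is sharp.

Moreover, $|b|\le1/2$ on $\partial\Phi(0)$. Every element of this set is therefore within $1/2$ of $\{\det\ge0\}$, which gives $\varepsilon(2,4)\le1/2$ in Theorem 1.2. Also, $\det J\ge-1/4=-\mu/8$ on $\partial\Phi(0)$.

To prove Theorem 1.3 (b), take a large even $m$, and put $\vartheta=\pi/m$ and $\theta_j=2j\vartheta$. Let $\Phi_m$ be linear on each sector $|\arg z-\theta_j|\le\vartheta$ and equal to $\Phi$ on the boundary rays. This mapping is continuous and even. Its pieces are $R_{2\theta_j}D_mR_{-\theta_j}$, where $R_\theta$ is the rotation by $\theta$ and

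$$D_m=\operatorname{diag}\Bigl(\frac{\cos2\vartheta}{\cos\vartheta},\ 2\cos\vartheta\Bigr)\to\operatorname{diag}(1,2)\quad\text{as }m\to\infty.$$

All pieces have determinant $\mu_m=\det D_m\to2$, and all have $|b|=|b(D_m)|\to1/2$. Hence

$$\det J\ge-|b(D_m)|^2=-(1/8+o(1))\mu_m\quad\forall\,J\in\partial\Phi_m(0).$$

For $n>2$, take the product of $\Phi_m$ with the identity of $\mathbb R^{n-2}$. This proves Theorem 1.3 (b).

**Example 4.2** For $\lambda\in[0,1]$ and small $z\ne0$, let

$$\Phi(z)=\bigl(\lambda+e^{i\log\log(1/|z|)}\bigr)z,\qquad\Phi(0)=0.$$

The Jacobian at $z$ differs by $O(1/\log(1/|z|))$ from multiplication by the factor in parentheses. So $\partial_B\Phi(0)$ is the circle $\{|a-\lambda|=1,\ b=0\}$, and $\partial\Phi(0)$ is the disc that it bounds. The only singular matrix in this disc is $0$.

For $\lambda<1$, Corollary 1.1 gives stability, although the singular matrix lies in the relative interior of $\partial\Phi(0)$. The circle contains a positive multiple of every rotation, so no linear change of variables makes [10, Theorem 1] applicable.

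For $\lambda=1$, the singular matrix is a limiting Jacobian, and $\Phi$ vanishes on a sequence of circles shrinking to $0$. Thus one irregular limiting Jacobian can destroy stability, even though conditions (a)–(c) of Corollary 1.1 all hold.

**Example 4.3** The counterpart of Theorem 1.1 for metric regularity [3] admits no improvement of this kind. Let $n\ge2$, $\Phi(x)=(\|x\|,0,\dots,0)$ and $N(\cdot)\equiv\{0\}\times\mathbb R^{n-1}$. With $e_1$ the first coordinate vector,

$$\partial\Phi(0)=\{e_1v^\top\mid\|v\|\le1\},$$

and the limiting Jacobians correspond to $\|v\|=1$. The perturbed linearized GE reduces to $\langle v,x\rangle=\eta_1$, so it is metrically regular for every $v\neq0$. The exceptional set is a single point of an $n$-dimensional ball, and it is not a limiting Jacobian. Nevertheless, $\Phi(x)+N(x)\ni y$ has no solution when $y_1<0$.
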